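# A polynomial-time approximation scheme for multi-stage sample robust optimization

Claude

*Autonomous unpublished manuscript*

Sample robust optimization addresses a multi-stage stochastic linear problem by placing a ball around each of $N$ historical sample paths and optimizing over all decision rules. The resulting problem is NP-hard, and it is usually attacked by restricting the decision rules, with no bound on the loss. We give an approximation scheme for right-hand-side uncertainty and $\ell_p$ balls with $1<p<\infty$. For any fixed $\gamma>0$, one linear program of polynomial size yields a rule that costs no more than the unrestricted optimum at $1+\gamma$ times the radius. The rule violates each constraint by at most a $\gamma$-fraction of the perturbation that one ball allows. The number of scenarios depends on neither the number of stages nor the dimension. The proof rests on a geometric theorem: for every finite $p$, any $N$ balls can be followed nonanticipatively by a scenario tree with $N^{1+\delta}$ leaves, losing only a constant factor in the radius.

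*Key words:* Stochastic programming. Robust optimization. Scenario trees. Approximation schemes.

## 1. Introduction

Planning problems in inventory, energy and finance require decisions to be made while demand, weather or prices are gradually revealed. Often the only information about the uncertain process is a collection of historical sample paths. Simply averaging over these paths overfits, because the first observation identifies the path and thereby discloses the future.

Bertsimas, Shtern and Sturt (2023) removed this defect with *sample robust optimization*. They surround each sample path with a ball and minimize the average of the worst-case costs over the balls. Where balls overlap, the decision maker cannot tell which path is being followed. This leads to asymptotic guarantees under arbitrary correlation across time.

Those guarantees concern the optimum over all decision rules. The accompanying algorithms optimize over linear rules, or over rules adapted to a heuristic partition, and do not bound what the restriction loses. The obstacle is the overlap itself. A rule may react to the set of sample paths that remain compatible with the observations, and exponentially many such sets can occur.

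The main contribution of this paper is to show that the unrestricted problem can be approximated to any fixed accuracy, in the radius and in the constraints, in time polynomial in the number of sample paths, stages and variables (Theorem 1). No independence, Markov or recourse assumption is needed. Already for Euclidean balls, removing either of the two relaxations makes the task NP-hard.

Our approach converts the balls into a scenario tree. The key fact is that nonanticipativity is inexpensive: if a set of trajectories can be approximated with hindsight by $N$ paths, then it can be approximated without hindsight by a tree with $N^{1+\delta}$ leaves, with an error larger by a constant factor (Theorem 2). The constant does not grow with the horizon, the dimension or $N$.

Section 2 states the problem and Section 3 describes the reduction to scenario trees. Section 4 presents the approximation guarantees and their limits. Section 5 derives a finite-sample guarantee for the stochastic problem, and Section 6 concludes. The longer proofs are in the appendices.

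### 1.1. Related literature

For two-stage sample robust optimization, Xie (2020) identifies tractable cases. Bertsimas et al. (2022) give an asymptotically exact multi-policy approximation, whose assumptions are clarified by Dai and Ho (2026). There the recourse decision sees all of the uncertainty, so the balls can be treated separately. For more stages, Sturt (2023) treats optimal stopping, and Gao et al. (2024) obtain dynamic programs for nested-distance balls under stagewise independence. We know of no earlier polynomial-time method for general multi-stage problems that loses only a bounded factor in the radius.

Scenario trees are commonly built by stagewise clustering, sampling or rounding (Heitsch and Römisch 2009, Backhoff et al. 2022, Pflug and Pichler 2026). These methods approximate a distribution, whereas our trees must follow every trajectory in a set. Causal source coding asks a related question (Neuhoff and Gilbert 1982). For instance, Cont and Heidari (2026) show that causality costs at most one bit per sample under a uniform error bound. A loss of one bit per stage, however, multiplies the number of scenarios by $2^T$.

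Our proofs borrow several ideas. The criterion for cutting a cell comes from the nearest-neighbor structure of Indyk (2001). The notion of a tight cell is a form of resilience (Steinhardt et al. 2018). The passage from $p\le2$ to $p>2$ adapts the recursive Mazur-map technique of Bartal and Gottlieb (2019) and Krauthgamer et al. (2025). Appendix C combines approachability by exponential weights (Cesa-Bianchi and Lugosi 2006), Maurey's sampling argument, and the Gaussian-shift proof of the dual Sudakov inequality (Ledoux and Talagrand 1991). Section 5 uses the partition argument of Xu and Mannor (2012).

### 1.2. Notation

A trajectory $\zeta=(\zeta_1,\dots,\zeta_T)\in\mathbb R^d$ consists of $T$ blocks. The projection $P_t$ keeps the first $t$ blocks and sets the others to zero. A map $q$ between trajectories is *nonanticipative* if it is Borel and $P_tq(\zeta)$ depends only on $P_t\zeta$ for every $t$. We write $\|\cdot\|$ for the $\ell_p$ norm, $\|\cdot\|_*$ for its dual, and $[N]=\{1,\dots,N\}$. Logarithms are natural unless a base is shown.

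## 2. Problem Setting

A decision rule is a Borel map $x=(x_1,\dots,x_T)$ from $\mathbb R^d$ to a set $X$ such that $x_t(\zeta)$ depends only on $P_{t-1}\zeta$. The stochastic problem is

$$
\underset{x}{\text{minimize}}\quad \mathbb E[c\cdot x(\xi)]\qquad\text{subject to}\quad Ax(\xi)\le b(\xi)\ \text{ a.s.}\tag{1}
$$

Here $b(\zeta)=b^0+B\zeta\in\mathbb R^m$, and $B_i$ denotes the $i$th row of $B$. Uncertainty enters through the right-hand side, as in the algorithms of Bertsimas et al. (2023, Section 5).

We are given sample paths $\hat\xi^1,\dots,\hat\xi^N$, with $N\ge2$, in a known set $\Xi$ containing the support of $\xi$. For $\epsilon>0$, let $\mathcal U^j(\epsilon)=\{\zeta\in\Xi:\|\zeta-\hat\xi^j\|\le\epsilon\}$. The sample robust problem is

$$
\begin{aligned}
\widehat J_N(\epsilon):=\ \inf_x\quad&\frac1N\sum_{j=1}^N\sup_{\zeta\in\mathcal U^j(\epsilon)}c\cdot x(\zeta)\\
\text{subject to}\quad&Ax(\zeta)\le b(\zeta)\qquad\forall\zeta\in\textstyle\bigcup_j\mathcal U^j(\epsilon).
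\end{aligned}\tag{2}
$$

It is equivalent to distributionally robust optimization over an $\infty$-Wasserstein ball (Bertsimas et al. 2023, Proposition 3). Until Section 5, the sample paths are arbitrary points.

## 3. A Scenario-Tree Approach to Sample Robust Optimization

We round the observed trajectory, stage by stage, to one of finitely many scenarios.

**Definition 1.** A *tree cover* with *stretch* $\alpha$ consists of a nonanticipative map $q$ and finite sets $\mathcal S_1,\dots,\mathcal S_N$ such that

$$
q(\mathcal U^j(\epsilon))\subseteq\mathcal S_j\subseteq\mathcal U^j(\alpha\epsilon)\qquad\forall j\in[N].
$$

Its *size* is $\sum_j|\mathcal S_j|$, and its *scenarios* are the elements of $\mathcal S=\bigcup_j\mathcal S_j$.

We may assume that $q$ takes all its values in $\mathcal S$. Indeed, at the first stage where its output would cease to be a prefix of a scenario, we complete the previous prefix by a fixed scenario. This changes nothing on the uncertainty sets.

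A tree cover defines the finite problem

$$
\begin{aligned}
\text{minimize}\quad&\frac1N\sum_{j=1}^N\max_{s\in\mathcal S_j}c\cdot x^s\\
\text{subject to}\quad&Ax^s\le b(s),\quad x^s\in X&&\forall s\in\mathcal S,\\
&x^s_t=x^{s'}_t&&\text{whenever }P_{t-1}s=P_{t-1}s'.
\end{aligned}\tag{3}
$$

**Proposition 1.** *The optimal cost of Problem (3) is at most $\widehat J_N(\alpha\epsilon)$. Every feasible solution defines a decision rule $\hat x(\zeta)=x^{q(\zeta)}$ with $A\hat x(\zeta)\le b(q(\zeta))$, whose objective value in (2) is at most the objective value of the solution in (3).*

*Proof.* A rule that is feasible at radius $\alpha\epsilon$ restricts to a feasible solution of (3) of no greater cost, since $\mathcal S_j\subseteq\mathcal U^j(\alpha\epsilon)$. Conversely, $\hat x_t(\zeta)$ depends only on $P_{t-1}q(\zeta)$, and hence only on $P_{t-1}\zeta$. Its cost is bounded as claimed because $q(\mathcal U^j(\epsilon))\subseteq\mathcal S_j$. □

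The difficulty is to keep both the size and the stretch small.

**Example 1.** Let $d=T$, $\Xi=\mathbb R^T$, $\hat\xi^1=0$ and $\hat\xi^2=(h,\dots,h)$ with $0<h\le2\epsilon$. If the sample paths are the only scenarios, then $q$ must commit to one of them after seeing $\zeta_1=h/2$, and the stretch is at least $hT^{1/p}/\epsilon$. Rounding to a grid of mesh $\epsilon T^{-1/p}$ has bounded stretch but exponential size. A better map reports the midpoint of the two paths as long as their prefixes are within $2\epsilon$ of each other. After that the correct path is identifiable and can be reported. This cover has size 2 and stretch 1. □

With many sample paths there is usually no moment at which they separate cleanly. Any branching then cuts through some balls, and these must be carried along in several subtrees.

## 4. Polynomial-Time Approximation

Section 4.1 lists our assumptions and Section 4.2 states the main result. Section 4.3 shows which features of it are unavoidable, and Section 4.4 discusses exact feasibility.

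### 4.1. Assumptions

**Assumption 1.** *$\Xi$ is a product of closed intervals, possibly unbounded.*

**Assumption 2.** *$X$ is a polyhedron on which $c\cdot x$ is bounded below.*

Assumption 1 covers $\mathbb R^d$ and $\mathbb R^d_+$. Assumption 2 makes (3) a linear program. Our tree covers do not depend on $X$, so integer decisions lead to a mixed-integer program of the same size.

Running times refer to exact real arithmetic, including elementary functions and Gaussian sampling. Linear programs and Euclidean projections onto polyhedra are counted as polynomial-time operations; we do not analyze bit complexity. The constructions are randomized and succeed with probability at least $2/3$. Their output is a deterministic map that can be evaluated stage by stage in polynomial time.

### 4.2. Main result

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and fix $p\in(1,\infty)$ and $\gamma\in(0,1)$. One can construct in polynomial time an instance of Problem (3) with at most $(N+m)^{C(p,\gamma)}$ scenarios and the following property. If $\widehat J_N((1+\gamma)\epsilon)<\infty$, the instance has an optimal solution, and the associated rule satisfies*

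$$
\frac1N\sum_{j=1}^N\sup_{\zeta\in\mathcal U^j(\epsilon)}c\cdot\hat x(\zeta)\le\widehat J_N((1+\gamma)\epsilon),\tag{4}
$$

$$
A_i\hat x(\zeta)\le b_i(\zeta)+\gamma\epsilon\|B_i\|_*\qquad\forall i\in[m],\ \zeta\in\textstyle\bigcup_j\mathcal U^j(\epsilon).\tag{5}
$$

The benchmark in (4) ranges over all decision rules. In (5), $\epsilon\|B_i\|_*$ is the largest change in $b_i$ caused by a perturbation of size $\epsilon$. In particular, constraints that do not involve the uncertainty hold exactly. The exponent depends only on $p$ and $\gamma$.

The proof rests on two geometric results. The first is of independent interest for scenario generation.

**Theorem 2.** *Suppose Assumption 1 holds, and let $p\in[1,\infty)$ and $\delta\in(0,1]$. There is a tree cover with size at most $N^{1+\delta}$ and stretch $\alpha_p\delta^{-4}$, where $\alpha_p\ge1$ depends only on $p$ and grows polynomially in $p$. For fixed $p$, it can be constructed in time polynomial in $N$, $d$ and $1/\delta$.*

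*Proof.* See Appendices A and B. □

In the Euclidean case, each sample path receives a weight that decays with its distance from the current convex cell. Either the cell can be cut while duplicating little weight, or the weighted paths are sub-Gaussian in every observed direction. In the latter case a weighted mean is a good value to report. The mean changes as more is learned, but earlier reports cannot be revised. We prevent these errors from adding up coherently by one further cut in the direction of each change.

The second result removes the constant factor.

**Theorem 3.** *Suppose Assumption 1 holds, and fix $p\in(1,\infty)$ and $\gamma\in(0,1)$. One can construct in polynomial time a tree cover with stretch $1+\gamma$ and size at most $(N+m)^{C(p,\gamma)}$ such that*

$$
|B_i(q(\zeta)-\zeta)|\le\gamma\epsilon\|B_i\|_*\qquad\forall i\in[m],\ \zeta\in\textstyle\bigcup_j\mathcal U^j(\epsilon).
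$$

*Proof.* See Appendix C. □

Here Theorem 2 is used twice. The first use leaves a bounded residual, which an online learner approximates from noisy observations. The noise forces the learner's expected output into a set covered by polynomially many very small balls. The second use follows those balls with a tree.

*Proof of Theorem 1.* Apply Proposition 1 to the cover of Theorem 3. Problem (3) is feasible and bounded below, so its optimum is attained and (4) holds. Inequality (5) follows from $A\hat x(\zeta)\le b(\zeta)+B(q(\zeta)-\zeta)$. □

### 4.3. Examples where the guarantees cannot be improved

Throughout this section $\Xi=\mathbb R^d$. The first example shows that the radius must be relaxed, and that the running time cannot also be polynomial in $1/\gamma$ unless NP-hard problems can be solved efficiently.

**Example 2.** Let $p=2$, and let $([n],E)$ be a graph with maximum cut size $\mathrm{MC}$. Put $h=1/(5|E|)$. For $i\in[n]$ and $\sigma=\pm1$, take the sample path $(\sigma he_i,\,e_{i,\sigma})\in\mathbb R^n\times\mathbb R^{2n}$. Thus $N=2n$; let $\epsilon=(1-1/N)h$. We minimize $x_1$ subject to

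$$
y(\zeta_1)\ge\zeta_2,\qquad x_1\ge\sum_{ik\in E}v_{ik}(\zeta_1),\qquad v_{ik}(\zeta_1)\ge\max\{0,\ y_{i,\sigma}(\zeta_1)+y_{k,-\sigma}(\zeta_1)-1\}\quad(\sigma=\pm1).
$$

For $z\in\{\pm1\}^n$, the point $\zeta_1=hz/n$ is within $\epsilon$ of every $z_ihe_i$. Even if (5) is required only with $\gamma=1$, this forces $y_{i,z_i}(\zeta_1)\ge1-\epsilon$ for all $i$. Hence $x_1\ge\mathrm{MC}-2/5$.

At radius $r=(1+1/N)\epsilon<h$, take $y_{i,\sigma}(\zeta_1)=r+\mathbb I\{\|\zeta_1-\sigma he_i\|\le r\}$. At most one indicator is active for each $i$, so $\widehat J_N(r)\le\mathrm{MC}+2/5$. Achieving (4) with $\gamma=1/N$ therefore determines $\mathrm{MC}$. □

The constraints must also be relaxed.

**Example 3.** Let $p=2$, let all sample paths be zero, and minimize $x_1$ subject to $y(\zeta_1)\ge\pm D\zeta_1$ and $x_1\ge\sum_iy_i(\zeta_1)$. Then

$$
\widehat J_N(r)^2=r^2\max_{z_i=\pm1}z^\top DD^\top z .
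$$

This maximum is NP-hard to approximate within any factor below $\pi/2$ (Briët et al. 2017). It is therefore NP-hard to find an exactly feasible rule satisfying (4) when $1+\gamma<\sqrt{\pi/2}$. □

Finally, bounded stretch is incompatible with size $N^{1+o(1)}$.

**Example 4.** Let $d=T$, $k=4\lceil\alpha\rceil$ and $\epsilon=T^{1/p}$, and let the sample paths be all the points of $\{2,4,\dots,2k\}^T$. Appendix D shows that every tree cover with stretch $\alpha$ has size at least $N^{1+1/(4k\log k)}$. □

### 4.4. Feasibility guarantees

Theorem 1 gives an exactly feasible rule if each $b_i$ is first lowered by $\gamma\epsilon\|B_i\|_*$; the benchmark is then the tightened problem. For $\ell_1$ balls, a constant factor in the radius suffices without any tightening.

**Theorem 4.** *Suppose $p=1$, $\Xi=\mathbb R^d$, and Assumption 2 holds. Let $\delta\in(0,1]$ and $\alpha=\alpha_1\delta^{-4}$, and suppose $\widehat J_N((2\alpha+1)\epsilon)<\infty$. A linear program with at most $(2d+1)N^{1+\delta}$ scenarios, constructible in polynomial time, yields a rule that is feasible for Problem (2) and costs at most $\widehat J_N((2\alpha+1)\epsilon)$.*

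*Proof.* Take the cover of Theorem 2 and put $\tau=(\alpha+1)\epsilon$. Add to $\mathcal S_j$ all points $s\pm\tau e_l$ with $s\in\mathcal S_j$ and $l\in[d]$. The enlarged cover has stretch $2\alpha+1$. Solve (3) for it.

Given $\zeta$, let $s=q(\zeta)$ and $r=\zeta-s$. Set the coordinates of $r$ to zero from the first one at which their running $\ell_1$ norm exceeds $\tau$; this never happens on the uncertainty sets. Define

$$
\hat x(\zeta)=x^s+\sum_{l=1}^d\frac{|r_l|}{\tau}\left(x^{s+\tau\operatorname{sign}(r_l)e_l}-x^s\right).
$$

In the stage-$t$ component, the terms for coordinates in blocks $t,\dots,T$ vanish, and the others depend only on $P_{t-1}\zeta$. The formula is a convex combination, so $\hat x$ is a decision rule with values in $X$. For $\zeta\in\mathcal U^j(\epsilon)$ it uses only scenarios in $\mathcal S_j$, and the same combination of those scenarios equals $\zeta$. Feasibility and the cost bound follow from linearity and Proposition 1. □

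## 5. Relationships with Multi-Stage Stochastic Linear Optimization

Now let the sample paths be independent copies of $\xi$. Let $J(r)$ be the infimum of

$$
\mathbb E\Big[\sup_{\zeta\in\Xi:\ \|\zeta-\xi\|\le r}c\cdot x(\zeta)\Big]
$$

over the rules that are feasible at all $\zeta\in\Xi$ within distance $r$ of the support. As $r\downarrow0$, $J(r)$ decreases to the upper bound $\bar J$ of Bertsimas et al. (2023), who give conditions under which $\bar J$ is the optimal cost of (1).

**Theorem 5.** *In the setting of Theorem 1, suppose $0\le c\cdot x\le1$ on $X$ and $J((1+\gamma)\epsilon)<\infty$. Suppose some $n$ Borel sets of diameter at most $\epsilon$ together contain $\xi$ with probability at least $1-\beta$. For $\eta\in(0,1)$, put*

$$
e_N=\beta+\sqrt{n/N}+\sqrt{2\log(2/\eta)/N}.
$$

*With probability at least $1-\eta$, every rule satisfying (4) and (5) has*

$$
\mathbb E[c\cdot\hat x(\xi)]\le J((1+\gamma)\epsilon)+e_N,
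$$

*and satisfies the inequalities in (5) at a new trajectory with probability at least $1-e_N$.*

*Proof.* See Appendix E. □

For example, suppose $\xi=g(\vartheta)+e$, where $g$ is an unknown $L$-Lipschitz map on $[0,1]^k$ with the sup norm, and $\|e\|\le\epsilon/4$. Then one can take $n=\lceil2L/\epsilon\rceil^k$ and $\beta=0$, whatever the dependence across time. For fixed $k$ and $L/\epsilon$, the required number of sample paths is independent of the horizon, and the computation is polynomial in it.

## 6. Conclusion

Multi-stage sample robust optimization with $\ell_p$ balls, $1<p<\infty$, can be approximated to any fixed accuracy in polynomial time without restricting the decision rules. The reason is that a union of balls can be followed by a scenario tree whose size does not depend on the horizon. The constants in our proofs are large, and we have not tested the constructions numerically. The constants also grow with $p$, and the theorems do not cover $p=\infty$.

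## Appendix A: Proof of Theorem 2 for Euclidean Balls

In Appendices A and B we write $a^j=\hat\xi^j$ and take $\Xi=\mathbb R^d$. This loses nothing: clipping each coordinate to $\Xi$ is nonanticipative and increases no distance to a point of $\Xi$.

In this appendix $p=2$, and we obtain stretch $O(\delta^{-2})$. Put $\theta=\delta/9$ and $\rho=1+\theta$, and rescale so that $\epsilon^2=\theta\log N$.

### A.1. Intermediary results

A *cell* is a closed polyhedron; single points are allowed. A cell is *live* if it meets one of the balls $\mathcal U^j(\epsilon)$. For a live cell $C$, let $a^j_C$ be the projection of $a^j$ onto $C$, and define

$$
w_j(C)=e^{-\|a^j-a^j_C\|^2}\,\mathbb I\{\|a^j-a^j_C\|\le\epsilon\},\qquad W(C)=\sum_jw_j(C),
$$

$$
\mu_C(j)=\frac{w_j(C)}{W(C)},\qquad\bar a(C)=\sum_j\mu_C(j)\,a^j_C\in C.
$$

Nonzero weights lie in $[N^{-\theta},1]$. Hence $N^{-\theta}\le W(C)\le N$, and nonzero values of $\mu_C$ are at least $N^{-2}$. If $C'\subseteq C$ is live, the Pythagorean inequality for projections gives

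$$
w_j(C')\le w_j(C)\exp\left(-\|a^j_{C'}-a^j_C\|^2\right).\tag{6}
$$

A *split* of $C$ with unit normal $u$ is a pair of live cells $C^\pm=C\cap\{\zeta:\pm(u\cdot\zeta-s)\ge0\}$, for some $s\in\mathbb R$, such that

$$
W(C^+)^\rho+W(C^-)^\rho\le W(C)^\rho .
$$

**Lemma 1.** *There is a number $K=O(\theta^{-2}\log(2/\theta))$, $K\ge1$, with the following property. Given a live cell $C$ and a unit vector $u$, a polynomial-time test either returns a split with normal $u$, or certifies that*

$$
\Big(\sum_j\nu_j\,u\cdot(a^j_C-\bar a(C))\Big)^2\le K(1+\lambda)\tag{7}
$$

*for all $\lambda\ge0$ and all probability vectors $\nu\le e^\lambda\mu_C$.*

*Proof.* Let $Z=u\cdot a^J_C$ with $J\sim\mu_C$, and let $z_0$ be a median of $Z$. For $i\ge0$ put

$$
\Lambda=1+\log_2(16/\theta),\qquad\psi_i=(1+\theta/2)^i\log2,\qquad g_i=\sqrt{\Lambda\psi_i},\qquad z_{i+1}=z_i+2g_i .
$$

Then $e^{-g_i^2}\le(\theta/16)e^{-\psi_i}$.

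The inequality $\mathbb P(Z>z_i)\le e^{-\psi_i}$ holds for $i=0$. Suppose it holds for $i$ and fails for $i+1$, and cut at $s=z_i+g_i$. Each side contains a point $a^j_C$ of positive weight, so both are live. By (6),

$$
\frac{W(C^+)}{W(C)}\le\Big(1+\frac\theta{16}\Big)e^{-\psi_i},\qquad
\frac{W(C^-)}{W(C)}\le1-\Big(1-\frac\theta{16}\Big)e^{-\psi_{i+1}}.
$$

The $\rho$th power of the first ratio is at most $e^{\theta/8}2^{-\theta/2}e^{-\psi_{i+1}}\le(1-\theta/16)e^{-\psi_{i+1}}$. The $\rho$th power of the second is at most the ratio itself. So the cut is a split. The search can stop once $e^{-\psi_i}<N^{-2}$, since the tail is then empty. We run the same search for $-u$.

Suppose neither search finds a split. Since $\sqrt{1+\theta/2}\ge1+\theta/5$, summing a geometric series gives $(z_{i+1}-z_0)^2\le150\Lambda\psi_i/\theta^2$. Therefore

$$
\mathbb P(|Z-z_0|>h)\le2\exp\left(-\theta^2h^2/(150\Lambda)\right)\qquad\forall h\ge0 .
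$$

Such a tail bound implies $\mathbb E\exp((Z-\mathbb EZ)^2/K)\le2$ for some $K=O(\Lambda/\theta^2)$ (Vershynin 2018, Proposition 2.5.2 and Lemma 2.6.8). Under $\nu$ the same exponential has mean at most $2e^\lambda$, and Jensen's inequality gives (7). □

Call a live cell $C$ *$t$-tight* if

$$
\Big\|P_t\Big(\sum_j\nu_ja^j_C-\bar a(C)\Big)\Big\|^2\le2K(1+\lambda)
$$

for all $\lambda\ge0$ and all probability vectors $\nu\le e^\lambda\mu_C$.

**Lemma 2.** *If a live cell is not $t$-tight, it has a split with normal $u=P_tu$. A polynomial-time random trial finds one with probability $N^{-O(1)}$.*

*Proof.* Put $v_j=P_t(a^j_C-\bar a(C))$ and $R^2=K(1+2\log N)$. The trial chooses a positive integer $k\le3(1+2\log N)$ uniformly, draws $k$ independent indices from $\mu_C$, and applies Lemma 1 to the direction of the average $\hat v$ of the corresponding vectors $v_j$.

If $\|v_j\|>R$ for some $j$ of positive weight, the direction of $v_j$ violates (7) with $\nu$ concentrated at $j$ and $\lambda=2\log N$. When $k=1$, this direction is drawn with probability at least $N^{-2}$.

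Otherwise, let $(\nu,\lambda)$ violate tightness, and put $v=\sum_j\nu_jv_j$ and $h=\|v\|$. Then $2K(1+\lambda)<h^2\le R^2$. Take $k=\lceil4R^2/h^2\rceil$, so that $(1+\lambda)k\le\frac52(1+2\log N)$.

If the indices were drawn from $\nu$, we would have $\mathbb E\|\hat v-v\|^2\le R^2/k\le h^2/4$. The event $\|\hat v-v\|^2\le h^2/2$ would then have probability at least $1/2$. Under $\mu_C$ it has probability at least $e^{-\lambda k}/2\ge N^{-5}/25$. On this event $u=\hat v/\|\hat v\|$ satisfies $(u\cdot v)^2\ge h^2/2>K(1+\lambda)$, so Lemma 1 returns a split. □

**Lemma 3.** *If $C$ is $t$-tight and $C'\subseteq C$ is live, then*

$$
\|P_t(\bar a(C')-\bar a(C))\|^2\le6K\left(1+\log\frac{W(C)}{W(C')}\right).
$$

*Proof.* Let $\nu=\mu_{C'}$ and $\lambda=\log(W(C)/W(C'))$. By (6), $\nu\le e^\lambda\mu_C$. By (6) and Jensen's inequality,

$$
\sum_j\nu_j\|a^j_{C'}-a^j_C\|^2\le\sum_{j:\nu_j>0}\nu_j\log\frac{w_j(C)}{w_j(C')}\le\lambda .
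$$

The norm in the statement is thus at most $\sqrt\lambda+\sqrt{2K(1+\lambda)}$. □

### A.2. Construction of the tree

We build a rooted tree with levels $0,\dots,T$. A node at level $t$ is a $t$-tight live cell defined by inequalities in the first $t$ blocks. The root is $\mathbb R^d$.

The nodes are grouped into *chains*, each with a *head*. The root is a head. A child of a node in a chain with head $D$ joins that chain if its weight is at least $\frac34W(D)$. Otherwise it becomes the head of a new chain. We show below that each chain is a path. Its *anchor* is $\bar a(C)$, where $C$ is its deepest node. Each chain is completed before any head attached to it is expanded.

Along a path from the root, number the chains $1,2,\dots$. Let $y^i$ be the anchor of chain $i$, and let $t_i$ be the level of the last node of the path in that chain. Let $u_i$ be the unit vector in the direction of $P_{t_i}(y^{i+1}-y^i)$, or zero if that vector vanishes. Put $H^2=6K\log(12/\theta)$.

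A node $C$ at level $t<T$ is expanded in two steps.

1. If $C$ is the head of chain $i+2$ for some $i\ge1$, replace it by the live cells among the slabs
$$
C_k=\{\zeta\in C:\ |u_i\cdot(\zeta-\bar a(C))-2kH|\le H\},\qquad k\in\mathbb Z .
$$
2. Split the resulting cells, with normals in the first $t+1$ blocks, until all are $(t+1)$-tight. These are the children of $C$.

Step 2 is possible by Lemma 2. It terminates because splits do not increase $\sum W^\rho$ and live cells have weight at least $N^{-\theta}$.

In Step 1, a live slab has $|u_i\cdot(\bar a(C_k)-\bar a(C))|\ge|k|H$. Since $t_i\le t$, Lemma 3 gives $W(C_k)\le e(\theta/12)^{k^2}W(C)$. These bounds sum over $k\ne0$ to at most $\theta W(C)$. Hence

$$
\sum_{C'\text{ child of }C}W(C')^\rho\le\begin{cases}(1+\theta)W(C)^\rho&\text{if }C\text{ is a head},\\W(C)^\rho&\text{otherwise}.\end{cases}\tag{8}
$$

As $2(3/4)^\rho>1+\theta$, at most one child joins the chain of its parent. So chains are paths.

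Label each node at level $t\ge1$ with block $t$ of the anchor of its chain. The labels on the way to a leaf form a scenario. Let $\mathcal S_j$ consist of the scenarios of the leaves that meet $\mathcal U^j(\epsilon)$.

To evaluate $q(\zeta)$, descend at each level to the first child containing $\zeta$ and report its label. If no child contains $\zeta$, report zeros from then on; this never happens for $\zeta$ in a ball. The node reached at level $t$ depends only on $P_t\zeta$, and the labels depend only on the data. Thus $q$ is nonanticipative and $q(\mathcal U^j(\epsilon))\subseteq\mathcal S_j$.

### A.3. Size, stretch and running time

*Size.* The weights of successive heads drop by a factor of at least $4/3$. A path therefore meets at most $1+(1+\theta)\log N/\log(4/3)\le6\log N$ chains. By (8), the nodes on any level satisfy

$$
\sum_CW(C)^\rho\le(1+\theta)^{6\log N}N^\rho\le N^{1+7\theta}.
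$$

A live cell meets at most $N^\theta W(C)\le N^{2\theta}W(C)^\rho$ balls. The size is thus at most $N^{1+9\theta}=N^{1+\delta}$.

*Stretch.* Take a leaf with scenario $s$, and a point $\zeta$ in both the leaf and $\mathcal U^j(\epsilon)$. Let the path to the leaf meet $n$ chains, with heads $D_1,\dots,D_n$. Put $D_i=\{\zeta\}$ for $i>n$.

Apply Lemma 3 twice at the last node of the path in chain $i$: once with $C'=D_{i+3}$, and once with $C'$ equal to the deepest node of the chain, whose weight is at least $\frac34W(D_i)$. This gives

$$
\|P_{t_i}(\bar a(D_{i+3})-y^i)\|^2\le28K(1+\lambda_i),\qquad\lambda_i:=\log\frac{W(D_i)}{W(D_{i+3})}.\tag{9}
$$

The $\lambda_i$ telescope in three groups, so $\sum_{i\le n}\lambda_i\le6\log N$.

The scenario $s$ agrees with $y^i$ on blocks $t_{i-1}+1,\dots,t_i$, where $t_0=0$ and $t_n=T$. Hence

$$
\begin{aligned}
\|\zeta-s\|^2&=\|\zeta-y^n\|^2+\sum_{i<n}\Big(\|P_{t_i}(\zeta-y^i)\|^2-\|P_{t_i}(\zeta-y^{i+1})\|^2\Big)\\
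&\le\|\zeta-y^n\|^2+\sum_{i<n}\big(u_i\cdot(\zeta-y^i)\big)^2 .
\end{aligned}\tag{10}
$$

For the inequality, note that the $i$th difference equals $2r\,u_i\cdot(\zeta-y^i)-r^2$ with $r=\|P_{t_i}(y^{i+1}-y^i)\|$.

We claim that $|u_i\cdot(\zeta-\bar a(D_{i+3}))|\le2H$. If $i+3>n$, the left side is zero. Otherwise $D_{i+3}$ lies in one of the slabs formed at $D_{i+2}$, and that slab contains both points.

By the claim and (9), the $i$th term of the last sum in (10) is at most $8H^2+56K(1+\lambda_i)$. The term $\|\zeta-y^n\|^2$ is bounded by (9) with $i=n$. Therefore

$$
\|\zeta-s\|^2\le(48H^2+672K)\log N=O\left(\theta^{-3}\log^2(2/\theta)\right)\epsilon^2 .
$$

Since $\|\zeta-a^j\|\le\epsilon$, the stretch is $O(\delta^{-2})$.

*Running time.* We declare a cell tight after polynomially many unsuccessful trials of Lemma 2. As long as no declaration is wrong, each level has at most $N^2$ nodes, each described by polynomially many inequalities. Each ball meets $O(1+\epsilon/H)$ slabs in Step 1. So the time is polynomial in $N$, $d$ and $1/\delta$. By a union bound, the failure probability can be made smaller than any $\eta$ at an extra factor $O(\log(1/\eta))$. □

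## Appendix B: Proof of Theorem 2 for Other Norms

### B.1. The case $1\le p<2$

For each scalar coordinate $l$, let $V_l=\{a^1_l,\dots,a^N_l\}$. The kernel $\frac12(|v|^p+|v'|^p-|v-v'|^p)$ is positive semidefinite on $\mathbb R$ (Schoenberg 1938). Factoring it on $V_l$ gives a map $\varphi_l:V_l\to\mathbb R^N$ with

$$
\|\varphi_l(v)-\varphi_l(v')\|_2^2=|v-v'|^p .
$$

Let $\Phi(\zeta)$ round each coordinate to a nearest point of $V_l$ and apply $\varphi_l$. Rounding at most doubles the distance to any point of $V_l$. So $\|\Phi(\zeta)-\Phi(a^j)\|_2^2\le(2\epsilon)^p$ for $\zeta\in\mathcal U^j(\epsilon)$.

Let $(q',\mathcal S'_j)$ be the cover of Appendix A for these Euclidean balls, with stretch $\alpha=O(\delta^{-2})$. Let $\Delta$ decode the $l$th group of $N$ coordinates to a point of $V_l$ whose image is nearest. For $s'\in\mathcal S'_j$,

$$
\|\Delta(s')-a^j\|_p^p\le4\|s'-\Phi(a^j)\|_2^2\le4\alpha^2(2\epsilon)^p .
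$$

Thus $\Delta\circ q'\circ\Phi$ and the sets $\Delta(\mathcal S'_j)$ form a cover with size at most $N^{1+\delta}$ and stretch $8\alpha^2=O(\delta^{-4})$.

### B.2. The case $p>2$

Assume the theorem for $p/2$, and write $\bar\alpha=\alpha_{p/2}$. Let $M$ apply $v\mapsto v|v|$ to each coordinate. For scalars,

$$
\tfrac12|v-v'|^2\le|M(v)-M(v')|\le(|v|+|v'|)\,|v-v'| .
$$

By the Cauchy–Schwarz inequality, for vectors,

$$
\tfrac12\|v-v'\|_p^2\le\|M(v)-M(v')\|_{p/2}\le(\|v\|_p+\|v'\|_p)\|v-v'\|_p .\tag{11}
$$

Suppose $(q,\mathcal S_j)$ is an $\ell_p$ cover with size $N'$ and stretch $\alpha\ge24\bar\alpha$. For $\zeta\in\mathcal U^j(\epsilon)$ and $s=q(\zeta)$, inequality (11) gives

$$
\|M(\zeta-s)-M(a^j-s)\|_{p/2}\le3\alpha\epsilon^2 .
$$

Apply the theorem in $\ell_{p/2}$ to the $N'$ centers $M(a^j-s)$, $s\in\mathcal S_j$, with radius $3\alpha\epsilon^2$ and parameter $\delta'=(24\bar\alpha/\alpha)^{1/4}$. Call the resulting cover $(q',\mathcal S'_{j,s})$, and define

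$$
\tilde q(\zeta)=q(\zeta)+M^{-1}\big(q'(M(\zeta-q(\zeta)))\big),\qquad
\tilde{\mathcal S}_j=\{s+M^{-1}(s'):s\in\mathcal S_j,\ s'\in\mathcal S'_{j,s}\}.
$$

By (11), every $\tilde s\in\tilde{\mathcal S}_j$ satisfies $\|\tilde s-a^j\|_p^2\le6\bar\alpha(\delta')^{-4}\alpha\epsilon^2=\alpha^2\epsilon^2/4$. The new cover therefore has stretch $\alpha/2$ and size at most $(N')^{1+\delta'}$.

Put $\alpha^*=24\bar\alpha(18/\delta)^4$. Appendix A, applied with parameter $\delta/3$ to Euclidean balls of radius $\sqrt d\,\epsilon$, gives an initial $\ell_p$ cover. Its size is at most $N^{1+\delta/3}$ and its stretch is $2^k\alpha^*$ for some $k=O(\log 2d)$. Halve the stretch $k$ times. The parameters used are $2^{-i/4}\delta/18$ for $i=k,\dots,1$, and they sum to less than $\delta/3$. The final exponent of $N$ is thus at most $e^{2\delta/3}\le1+\delta$.

This proves the theorem with $\alpha_p=24\cdot18^4\,\alpha_{p/2}$, which grows polynomially in $p$. The recursion has depth $O(\log p)$, and each call makes logarithmically many further calls with $1/\delta'$ polynomially bounded. □

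## Appendix C: Proof of Theorem 3 from Section 4.2

In this appendix, constants may depend on $p$ and $\gamma$ but on nothing else.

### C.1. Reduction to distance tests

Let $(q^0,\mathcal S^0_j)$ be the cover of Theorem 2 with $\delta=1$. It has stretch $\alpha=\alpha_p$ and at most $N^2$ scenarios, which form the set $\mathcal S^0$.

The space $\ell_p$ is uniformly smooth: $\|u+r\|+\|u-r\|\le2+o(\|r\|)$, uniformly over unit vectors $u$ and over the dimension. We may therefore rescale so that $\epsilon$ is a positive constant, $(\alpha+1)\epsilon\le1$, and

$$
\|u+r\|+\|u-r\|\le2+\gamma\epsilon/2\qquad\text{whenever }\|u\|=1,\ \|r\|\le(\alpha+1)\epsilon .\tag{12}
$$

Discard the zero rows of $B$ and normalize the others so that $\|B_i\|_*=1$. Choose unit vectors $u_i$ with $B_iu_i=1$. The set

$$
\mathcal V=\{0\}\cup\{\hat\xi^j-s:\ j\in[N],\ s\in\mathcal S^0_j\}\cup\{\pm u_i\}_i
$$

lies in the unit ball and has at most $M:=N^2+2m+1$ points. Put $\omega=\gamma\epsilon/2$. We will construct a nonanticipative $q$, with values in a set $\mathcal S\subseteq\Xi$ of size $M^{O(1)}$, such that

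$$
\|q(\zeta)-q^0(\zeta)-v\|\le\|\zeta-q^0(\zeta)-v\|+\omega\qquad\forall v\in\mathcal V,\ \zeta\in\textstyle\bigcup_j\mathcal U^j(\epsilon).\tag{13}
$$

This suffices. For $\zeta\in\mathcal U^j(\epsilon)$, the choice $v=\hat\xi^j-q^0(\zeta)$ shows that $q(\zeta)$ belongs to $\mathcal S_j:=\mathcal S\cap\mathcal U^j((1+\gamma)\epsilon)$. Next, write $r=\zeta-q^0(\zeta)$ and $z=q(\zeta)-q^0(\zeta)$. By (13) and (12),

$$
1-B_iz\le\|u_i-z\|\le\|u_i-r\|+\omega\le2+\gamma\epsilon-\|u_i+r\|\le1-B_ir+\gamma\epsilon .
$$

Thus $B_i(\zeta-q(\zeta))\le\gamma\epsilon$. Using $-u_i$ gives the opposite bound.

### C.2. A bilinear surrogate

From now on $l\in[d]$ indexes scalar coordinates in their order of observation. Let $\kappa\in(0,\frac12]$ be a constant, fixed below. Let $\mathcal G$ consist of $0$ and the numbers $\pm(1+\kappa)^{-i}$, $i\ge0$, of magnitude at least $\kappa/d$. Rounding each coordinate toward zero onto $\mathcal G$ moves a point of the unit ball by at most $3\kappa$.

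To a trajectory $\zeta$ we associate the pair $(s,r)$, where $s=q^0(\zeta)$ and $r$ is the rounding of $\zeta-s$. If $\zeta$ lies in an uncertainty set, Assumption 1 shows that the pair lies in the finite set

$$
\mathcal D=\{(s,r):\ s\in\mathcal S^0,\ r\in\mathcal G^d,\ \|r\|\le1,\ s+r\in\Xi\}.
$$

For $g\in\mathcal G$ and $v\in[-1,1]$, define

$$
\ell(g,v)=\begin{cases}|g-v|^p-|v|^p&\text{if }\kappa|v|<|g|<|v|/\kappa,\\|g|^p&\text{otherwise}.\end{cases}
$$

Then $-1\le\ell\le2^p$. In the second case, one of $|g|,|v|$ is at most $\kappa$ times the other. The mean value theorem therefore gives, with $c_p=p2^{p-1}+1$,

$$
\big|\,\ell(g,v)+|v|^p-|g-v|^p\,\big|\le c_p\kappa\,(|g|^p+|v|^p).\tag{14}
$$

Define vectors in $\mathbb R^{\mathcal G}$ by $\phi(g)=|g|^{p/2}e_g$ and $\psi(v)_g=(\ell(g,v)-|g|^p)/|g|^{p/2}$, with $\psi(v)_0=0$. The vector $\psi(v)$ has $O(\kappa^{-1}\log(1/\kappa))$ nonzero entries, each at most a constant times $|v|^{p/2}$. Hence, for a constant $\Psi=\Psi(p,\kappa)\ge1$,

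$$
\ell(g,v)=|g|^p+\phi(g)\cdot\psi(v),\qquad\|\phi(g)\|_2^2=|g|^p,\qquad\|\psi(v)\|_2^2\le\Psi|v|^p .\tag{15}
$$

### C.3. A forecaster with noisy observations

Put

$$
\eta=\frac{2\log M}{\kappa},\qquad\sigma^2=\frac{\kappa^2}{\Psi\log M},\qquad n=\lceil d\eta^2(2^p+1)^2\rceil .
$$

Fix $(s,r)\in\mathcal D$. The forecaster keeps a score $R_v$ for each $v\in\mathcal V$, initially zero. It runs through the rounds $(l,h)\in[d]\times[n]$ in lexicographic order. Each round has three steps.

1. Let $\nu$ be the probability vector proportional to $e^{\eta R_v}$. Choose $z_{lh}$ to minimize $\sum_v\nu_v\ell(g,v_l)$ over those $g\in\mathcal G$ for which $s_l+g$ lies in the $l$th interval of $\Xi$. Ties are broken in a fixed order.
2. Observe $Y_{lh}=\phi(r_l)/n+\sigma Z_{lh}/\sqrt n$, where the $Z_{lh}$ are independent standard Gaussian vectors.
3. Add $\ell(z_{lh},v_l)/n-Y_{lh}\cdot\psi(v_l)-\eta\sigma^2\|\psi(v_l)\|_2^2/(2n)$ to each $R_v$.

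The forecaster sees $r$ only through $Y$. Let $G(s,Y)$ be the vector with coordinates $\frac1n\sum_hz_{lh}$, and let $F(s,r)=\mathbb E\,G(s,Y)$. Both $s+G$ and $s+F$ lie in $\Xi$.

**Lemma 4.** *For all $(s,r)\in\mathcal D$ and $v\in\mathcal V$,*

$$
\mathbb E\|G(s,Y)\|^p\le2,\qquad\|F(s,r)-v\|^p\le\|r-v\|^p+(2+5c_p)\kappa .
$$

*Proof.* Condition on the past at round $(l,h)$. By (15) and the Gaussian moment generating function, the expected ratio of $\sum_ve^{\eta R_v}$ after and before the round is

$$
e^{\eta|r_l|^p/n}\sum_v\nu_v\exp\Big(\frac\eta n\big(\ell(z_{lh},v_l)-\ell(r_l,v_l)\big)\Big).
$$

Since $r_l$ is a candidate in Step 1, the differences of $\ell$ have nonpositive mean under $\nu$. They are bounded in absolute value by $2^p+1$. By Hoeffding's lemma, the sum is at most $\exp(\eta^2(2^p+1)^2/(2n^2))$. Multiplying over the $dn$ rounds shows that the final scores satisfy

$$
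\mathbb E\sum_ve^{\eta(R_v-\|r\|^p)}\le Me^{1/2}\le M^2 .
$$

Jensen's inequality gives $\mathbb ER_v\le\|r\|^p+\kappa$. The correction terms in Step 3 total at most $\eta\sigma^2\Psi/2=\kappa$. Using (15) again,

$$
\frac1n\,\mathbb E\sum_{l,h}\ell(z_{lh},v_l)\le\sum_l\ell(r_l,v_l)+2\kappa .
$$

For $v=0$ this gives $\frac1n\mathbb E\sum_{l,h}|z_{lh}|^p\le2$. For general $v$, applying (14) to both sides gives

$$
\frac1n\,\mathbb E\sum_{l,h}|z_{lh}-v_l|^p\le\|r-v\|^p+(2+5c_p)\kappa .
$$

Both claims now follow from convexity. □

Fix $\kappa$ so that $3\kappa+((2+5c_p)\kappa)^{1/p}\le\omega/2$. For $\zeta$ in an uncertainty set, with associated pair $(s,r)$, Lemma 4 yields

$$
\|F(s,r)-v\|\le\|\zeta-s-v\|+\omega/2\qquad\forall v\in\mathcal V .\tag{16}
$$

### C.4. Covering the range of the forecaster

Put $\theta=\omega/(14\alpha)$. Let $\Gamma$ be the average of $G(s,Y)$ over $k$ independent copies of $Y$. For independent, identically distributed, centered real variables, the Marcinkiewicz–Zygmund inequality gives

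$$
\mathbb E|V_1+\dots+V_k|^p\le C_pk^{\max\{1,p/2\}}\,\mathbb E|V_1|^p .
$$

Apply it to each coordinate and use Lemma 4. Since $p>1$, there is a constant $k$ such that the event $E_r=\{\|\Gamma-F(s,r)\|\le\theta\}$ has probability at least $1/2$, for every $(s,r)\in\mathcal D$.

Let $Q$ be the law of the $k$ copies when $r=0$. By (15), their law under $r$ has relative entropy $k\|r\|^p/(2\sigma^2)\le k/(2\sigma^2)$ with respect to $Q$. Relative entropy is at least $\mathbb P(E_r)\log(1/Q(E_r))-\log2$. Hence

$$
Q(E_r)\ge\pi:=\tfrac14M^{-k\Psi/\kappa^2}.
$$

For each $s$, take a maximal subset of $\{F(s,r):(s,r)\in\mathcal D\}$ whose points are more than $2\theta$ apart. The corresponding events are disjoint, so the subset has at most $1/\pi$ points.

For each $s$, draw $\lceil\pi^{-1}\log(10N^2/\pi)\rceil$ independent values of $\Gamma$ under $Q$, and call the points $s+\Gamma\in\Xi$ *centers*. There are $M^{O(1)}$ centers. With probability at least $0.9$, every point of every maximal subset is within $\theta$ of a value drawn for its $s$. In that case, each $s+F(s,r)$ with $(s,r)\in\mathcal D$ is within $3\theta$ of a center.

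### C.5. Completion of the proof

Draw $O(d^2\theta^{-2}\log(2d|\mathcal D|))$ independent noise arrays $Z$, once and for all; this number is polynomial in $d$ and $\log N$. Let $\hat F(s,r)$ be the average of the forecaster's outputs over these arrays. Coordinate $l$ of $\hat F$ depends only on the first $l$ coordinates of $s$ and $r$.

The coordinates of $G$ lie in $[-1,1]$. By Hoeffding's inequality and a union bound over $\mathcal D\times[d]$, with probability at least $0.9$ we have $\|\hat F-F\|\le\theta$ throughout $\mathcal D$. Then $s+\hat F(s,r)$ lies in $\Xi$ and within $4\theta$ of the center found in Section C.4.

Apply Theorem 2 with $\delta=1$ to the balls of radius $4\theta$ around the centers. Let $q^1$ be its map and $\mathcal S$ its scenario set, so that $|\mathcal S|\le M^{O(1)}$. Define

$$
q(\zeta)=q^1\big(s+\hat F(s,r)\big),
$$

where $(s,r)$ is the pair associated with $\zeta$. This is a composition of nonanticipative maps. If $\zeta$ lies in an uncertainty set, $q(\zeta)$ is within $4\alpha\theta$ of that center. Therefore

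$$
\|q(\zeta)-s-F(s,r)\|\le(4\alpha+3)\theta\le\omega/2 .
$$

Together with (16), this proves (13). Every step takes polynomial time. Running the two calls to Theorem 2 with failure probability $0.05$ each gives overall success probability at least $0.7$. □

## Appendix D: Details for Example 4 from Section 4.3

The ball around a sample path $a$ contains $a+[-1,1]^T$. Given a tree cover with stretch $\alpha$, we generate a sample path $a$ and a point $\zeta$ of this cube, one stage at a time. Given $\zeta_1,\dots,\zeta_{t-1}$, consider the report $q_t$ as a function of $\zeta_t\in[1,2k+1]$.

If this function is constant, call the stage *idle*. Draw $a_t$ uniformly from $\{2,\dots,2k\}$ and set $\zeta_t=a_t$. Pairing the values that differ by $k$ shows that $|q_t-a_t|$ has conditional mean at least $k/2$.

Otherwise the function is nonconstant on one of the $k$ closed intervals $[a_t-1,a_t+1]$. So at least $k+1$ distinct pairs $(a_t,q_t)$ can be attained with $|\zeta_t-a_t|\le1$. Fix $k+1$ of them, each with a witness $\zeta_t$, and draw one uniformly.

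Let $I$ be the number of idle stages. Since $\|q(\zeta)-a\|_1\le T^{1-1/p}\alpha\epsilon=\alpha T$, we have $\mathbb EI\le2\alpha T/k\le T/2$. The pair $(a,q(\zeta))$ determines all the draws, so its entropy equals

$$
T\log k+(T-\mathbb EI)\log(1+1/k)\ge T\log k+\frac{T}{4k}.
$$

This pair takes at most $\sum_j|\mathcal S_j|$ values. As $\log N=T\log k$, the bound follows. □

## Appendix E: Proof of Theorem 5 from Section 5

We may take the $n$ sets to be disjoint subsets $G_1,\dots,G_n$ of $\Xi$. Let $\widehat{\mathbb P}_N$ be the empirical distribution, and put

$$
D=\sum_k\big(\mathbb P(G_k)-\widehat{\mathbb P}_N(G_k)\big)_+,\qquad h=\sqrt{\frac{\log(2/\eta)}{2N}} .
$$

Then $\mathbb ED\le\sum_k\sqrt{\mathbb P(G_k)/N}\le\sqrt{n/N}$. Changing one sample path changes $D$ by at most $1/N$. By McDiarmid's inequality, $D\le\sqrt{n/N}+h$ with probability at least $1-\eta/2$.

Each $G_k$ lies in the uncertainty set of every sample path it contains. Hence every Borel function $f:\Xi\to[0,1]$ satisfies

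$$
\mathbb Ef(\xi)\le\sum_k\widehat{\mathbb P}_N(G_k)\sup_{G_k}f+D+\beta\le\frac1N\sum_j\sup_{\mathcal U^j(\epsilon)}f+D+\beta .\tag{17}
$$

Let $r=(1+\gamma)\epsilon$. A rule that is feasible in the definition of $J(r)$ is almost surely feasible for Problem (2) at radius $r$. Apply Hoeffding's inequality to the worst-case costs of a fixed rule within $\tau$ of the infimum, and let $\tau\downarrow0$. This shows that $\widehat J_N(r)\le J(r)+h$ with probability at least $1-\eta/2$.

On the intersection of the two events, (17) with $f=c\cdot\hat x$ and (4) give the cost bound. Taking $f$ to be the indicator of the complement of $\bigcup_j\mathcal U^j(\epsilon)$ shows that a new trajectory lies in this union with probability at least $1-e_N$. On the union, (5) holds. □
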